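\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem*{keywords}{\bf Keywords}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\XX}{{\cal X}}
\newcommand{\CV}{{\rm CV}}

\title{Bayesian Cross Validation and Recurrence for Admissibility of Predictive Distributions in General Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether an improper prior leads to an admissible procedure is a basic question of decision theory. Eaton proved in 1992 that, for a class of bounded losses in an arbitrary model, it is sufficient that a Markov chain built from the model and the prior be recurrent. Results in the opposite direction have been confined to particular families or to large samples. In this paper, we prove the converse for prediction under the log loss. It holds in every dominated i.i.d.\ model, at every sample size for which the posterior is proper and the risk is finite. The tool is Watanabe's identity for the difference of two Bayesian cross validations, which we read as a statement about a Markov chain on data sets.

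Three results are obtained. Firstly, Eaton's chain is transient if and only if the Bayes predictive distribution can be improved by a bounded change of density. In that case one predictor does at least as well under every true distribution, inside or outside the model. Secondly, if the loss has bounded moments, then recurrence is equivalent to admissibility at all sample sizes except possibly one, and this exception does occur. Lastly, under a second moment condition, the best equivariant predictor for a connected Lie group is admissible if and only if the group has at most quadratic volume growth.
\end{abstract}

\begin{keywords}
Cross validation, Improper prior, Admissibility, Recurrence, Stein phenomenon
\end{keywords}

\section{Introduction}

Improper priors are used throughout statistics and machine learning, although the resulting procedures can be inadmissible, as Stein (1956) discovered for the normal mean. Hence a criterion is needed which tells, for a given model and prior, whether a uniformly better procedure exists.

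For two models, such a criterion is classical. Under side conditions, a generalized Bayes estimator is admissible exactly when an associated Markov process is recurrent. This was shown by Brown (1971) for normal means and by Johnstone (1984) for a Poisson mean. Eaton (1992) introduced a chain which is defined for any model: draw data from the current parameter, then draw the next parameter from the posterior. He proved that its recurrence implies almost admissibility for a class of bounded losses. The chain has since been classified in many examples (Hobert and Robert, 1999; Eaton, 2004), but the theorem gives no conclusion when it is transient.

For prediction under the log loss, finite sample results are available for the normal model (Komaki, 2001; George et al., 2006; Brown et al., 2008), for the normal model with unknown variance (Kato, 2009; Boisbunon and Maruyama, 2014), and for the Poisson model (Komaki, 2004). For smooth models, Komaki (2006) showed that superharmonic functions on the model manifold yield asymptotic improvements. The closest work to ours is that of Takanashi and McAlinn (2023, 2026), who relate predictive admissibility to recurrence in infinitely divisible location models.

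To our knowledge, three problems have remained open. The first is the converse of Eaton's theorem: does transience imply inadmissibility in a general model? The known constructions of better predictors rely on tools such as the heat equation or an asymptotic expansion, which a general model does not offer. We prove that the answer is yes for the log loss, without any smoothness assumption. Moreover, the improvement remains valid when the model is wrong.

The second is sufficiency for the log loss, which is unbounded and is not covered by Eaton's theorem. We prove under a moment condition that recurrence with $n$ samples implies admissibility with more than $n$ samples, and we show that the additional sample cannot be omitted.

The third is to determine the groups for which the Stein phenomenon occurs. For point estimation of a location vector it begins in dimension three (Brown, 1966). We solve the prediction problem for all connected Lie groups, and the answer depends on volume growth rather than on dimension.

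Our starting point is Lemma 1 of Watanabe (2015). It expresses the change of the cross validation under a change of prior by the full and the leave-one-out posterior means of the prior ratio. Watanabe expanded this identity in order to optimize hyperparameters. We use it without expansion. Leaving out one sample and drawing it again from the predictive distribution is a Markov chain, and the identity shows that a superharmonic function of this chain lowers the cross validation on every data set. We then prove that this chain is recurrent exactly when Eaton's chain is.

There are eight sections. Section 2 fixes the notation, Section 3 states the main results, and Section 4 treats three examples. Sections 5 and 6 contain the lemmas and the proofs of the theorems. Section 7 discusses the results, and Section 8 concludes.

\section{Basic Definitions in Bayesian Prediction}

Let $\XX$ be a measurable space with a $\sigma$-finite measure $dx$, and let $W$ be a measurable space of parameters. A statistical model is a jointly measurable probability density $p(x|w)$. We write $x^n=(x_1,\dots,x_n)$, and $\EE_w$ denotes the expectation over independent samples from $p(x|w)$. A prior $\varphi$ is a nonzero $\sigma$-finite measure on $W$. We put
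\[
Z(x^n)=\int\prod_{i=1}^n p(x_i|w)\,\varphi(dw),
\]
and define the joint and marginal measures by
\[
J_n(dw,dx^n)=\varphi(dw)\prod_{i=1}^n p(x_i|w)\,dx^n,\qquad M_n(dx^n)=Z(x^n)\,dx^n .
\]
If $0<Z(x^n)<\infty$, the posterior is
\[
\varphi(dw|x^n)=\frac{1}{Z(x^n)}\prod_{i=1}^n p(x_i|w)\,\varphi(dw).
\]
Otherwise we take it to be the point mass at one fixed parameter. The Bayes predictor
\[
\hat p(y|x^n)=\int p(y|w)\,\varphi(dw|x^n)
\]
is then a probability density for every $x^n$, and it is symmetric in $x_1,\dots,x_n$.

A predictor is any jointly measurable probability density $p^*(y|x^n)$. Its ratio function is
\[
r(x^n,y)=p^*(y|x^n)/\hat p(y|x^n).
\]
For a true distribution $q$ on $\XX$, the generalization loss is $G(p^*)=-\int\log p^*(y|X^n)\,q(dy)$. Throughout the paper $N=n+1$. For $z\in\XX^N$, let $z_{-j}\in\XX^n$ be $z$ with $z_j$ removed. The cross validation is
\[
\CV(p^*)=-\frac1N\sum_{j=1}^N\log p^*(z_j|z_{-j}).
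\]
Differences from the Bayes predictor are always understood through the ratio function,
\begin{align*}
G(p^*)-G(\hat p)&=-\int\log r(X^n,y)\,q(dy),\\
\CV(p^*)-\CV(\hat p)&=-\frac1N\sum_{j=1}^N\log r(z_{-j},z_j).
\end{align*}
If $p^*=r\hat p$ with $\log r$ bounded, these are finite for every $q$ and every $z$. If the samples are independent with law $q$, then
\begin{equation}\label{eq:unbiased}
\EE[\CV(p^*)-\CV(\hat p)]=\EE[G(p^*)-G(\hat p)].
\end{equation}

Inside the model, the risk of $p^*$ and the loss of the Bayes predictor are
\begin{align*}
R_n(w,p^*)&=\EE_w\int p(y|w)\log\frac{p(y|w)}{p^*(y|X^n)}\,dy,\\
\ell_n(w,x^n)&=\int p(y|w)\log\frac{p(y|w)}{\hat p(y|x^n)}\,dy .
\end{align*}
We say that $p^*$ {\it improves} $\hat p$ if $R_n(w,p^*)\le R_n(w,\hat p)$ for all $w$, with strict inequality on a set of positive $\varphi$-measure. If there is no such $p^*$, then $\hat p$ is {\it admissible at $n$}. This is the almost admissibility used by Eaton.

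Whenever we prove admissibility, we show that a predictor with no larger risk satisfies $r=1$ $M_N$-almost everywhere. This gives admissibility in the ordinary sense if the law of $X^N$ under each $w$ is absolutely continuous with respect to $M_N$, for example if $p(x|w)>0$ everywhere.

\section{Main Results}

\subsection{Definitions and Conditions}

\noindent{\bf Conditions.}\\
(1) ({\bf Proper Posterior}) There is $n_0\ge1$ such that $Z(x^{n_0})<\infty$ almost everywhere. Only sample sizes $n\ge n_0$ are considered.\\
(2) ({\bf Finite Risk}) At the sample size under consideration, $R_n(w,\hat p)<\infty$ for all $w$.

\vskip3mm\noindent
Since $\int Z(x^n,y)dy=Z(x^n)$, Condition (1) implies that $Z(x^n)$ is finite almost everywhere and $M_n$ is $\sigma$-finite for all $n\ge n_0$. It also gives
\begin{equation}\label{eq:disint}
J_n(dw,dx^n)=M_n(dx^n)\varphi(dw|x^n),\qquad
M_N(dz)=M_n(dz_{-j})\,\hat p(z_j|z_{-j})\,dz_j .
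\end{equation}

\vskip3mm\noindent
{\bf Definition.} (Recurrence) A Markov kernel $Q$ is reversible with respect to a $\sigma$-finite measure $\mu$ if $\mu(ds)Q(s,ds')$ is symmetric. It is {\it recurrent} if, for every measurable set $A$ and $\mu$-almost every $s\in A$, the chain started at $s$ returns to $A$ with probability one. Otherwise it is {\it transient}. Irreducibility is not assumed.

\vskip3mm\noindent
{\bf Definition.} (Eaton's Chain) The kernel $K_n$ on $W$ is
\[
K_n(w,dw')=\EE_w[\varphi(dw'|X^n)].
\]

\noindent
{\bf Definition.} (Leave-One-Out Chain) The kernel $P$ on $\XX^N$ is
\[
P=\frac1N\sum_{j=1}^NP_j,\qquad
P_jf(z)=\int f(z_1,\dots,z_{j-1},y,z_{j+1},\dots,z_N)\,\hat p(y|z_{-j})\,dy .
\]
By eq.(\ref{eq:disint}), $K_n$ is reversible with respect to $\varphi$, and $P$ is reversible with respect to $M_N$. The latter is the random scan Gibbs sampler of $M_N$.

\vskip3mm\noindent
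{\bf Definition.} (Group Model) Let $W$ be a connected Lie group with identity $e$, acting measurably on $\XX$ so that $d(wx)=\chi(w)dx$ for a homomorphism $\chi:W\to(0,\infty)$. A group model is $p(x|w)=\chi(w)^{-1}p(w^{-1}x|e)$, together with a right Haar measure $\varphi$. Let $|w|$ be the distance from $e$ to $w$ in a left invariant Riemannian metric. The group has {\it at most quadratic growth} if, for some constant $C$,
\[
\varphi(\{w:|w|\le\rho\})\le C\rho^2\qquad(\rho\ge1).
\]
The Bayes predictor of a group model is known as the best equivariant predictor; see Liang and Barron (2004) and Bolik and Hofmann (2024). This property is not used in the proofs.

\subsection{Main Theorems}

\begin{Theorem}
Assume Conditions (1) and (2). The following statements are equivalent.
\begin{enumerate}
\item[(a)] Eaton's chain $K_n$ is recurrent.
\item[(b)] The leave-one-out chain $P$ on $\XX^{n+1}$ is recurrent.
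\item[(c)] Every predictor with $\CV(p^*)\le\CV(\hat p)$ $M_N$-almost everywhere has $r=1$ $M_N$-almost everywhere.
\item[(d)] No predictor with a bounded ratio function improves $\hat p$.
\end{enumerate}
If they fail, then for every $\varepsilon>0$ there is a predictor $p^*=r\hat p$ with $|\log r|\le\varepsilon$ which improves $\hat p$ and satisfies
\begin{align}
\CV(p^*)-\CV(\hat p)&\le0\qquad\mbox{for every data set }z\in\XX^{n+1},\label{eq:path}\\
\EE[G(p^*)-G(\hat p)]&\le0\qquad\mbox{for every distribution }q\mbox{ on }\XX.\label{eq:free}
\end{align}
If $p(x|w)>0$ everywhere, then $p^*$ can be chosen so that these inequalities are strict for every $z$ and every $q$.
\end{Theorem}

The next theorem removes the restriction on the ratio function.

\begin{Theorem}
Assume Condition (1), and let $K_n$ be recurrent. Then $K_m$ is recurrent for all $m\ge n$. If $m>n$ and
\begin{equation}\label{eq:moment}
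\sup_w\EE_w\bigl[\ell_m(w,X^m)^{m/(m-n)}\bigr]<\infty,
\end{equation}
then $\hat p$ is admissible at $m$.
\end{Theorem}

\noindent
Theorems 1 and 2 have the following consequences.\\
(1) Admissibility at $n$ implies recurrence of $K_n$. This is the converse of Eaton's theorem for the log loss, and it needs only Conditions (1) and (2).\\
(2) Let $n^*$ be the smallest $n\ge n_0$ for which $K_n$ is recurrent, with $n^*=\infty$ if there is none. Suppose that
\begin{equation}\label{eq:allmoments}
\sup_w\EE_w[\ell_n(w,X^n)^k]<\infty\qquad\mbox{for all }n\ge n_0,\ k\ge1 .
\end{equation}
Then $\hat p$ is inadmissible for $n_0\le n<n^*$ and admissible for $n>n^*$. In particular, admissibility at one sample size implies admissibility at all larger ones.\\
(3) At $n=n^*$, no bounded change of density improves $\hat p$. Section 4 shows that both admissibility and inadmissibility can occur at $n^*$ under eq.(\ref{eq:allmoments}), and that $n^*$ can be any positive integer.

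\begin{Theorem}
Consider a group model which satisfies Conditions (1) and (2).
\begin{enumerate}
\item[(i)] If $W$ does not have at most quadratic growth, then $K_n$ is transient. Hence $\hat p$ is inadmissible at $n$, and there is an improvement satisfying eq.(\ref{eq:path}) and eq.(\ref{eq:free}).
\item[(ii)] If $W$ has at most quadratic growth and $\EE_e\int|w|^2\varphi(dw|X^n)<\infty$, then $\hat p$ is admissible at $n$, also in the ordinary sense.
\end{enumerate}
\end{Theorem}

Part (i) places no restriction on the shape of $p(x|e)$ beyond the two conditions. It covers the Heisenberg group, the rigid motions of space, and $\RR^d$ for $d\ge3$. It also covers noncompact semisimple groups and all nonunimodular groups, such as the triangular groups acting on covariance matrices of size at least two. Part (ii) covers $\RR$, $\RR^2$, the three dimensional group of rigid motions of the plane, and the product of any one of these with a compact connected Lie group.

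\section{Examples}

\subsection{Normal Distribution}

Let $p(x|w)$ be ${\cal N}(w,I_d)$ and let $\varphi$ be the Lebesgue measure. Then $\hat p$ is ${\cal N}(\bar x,(1+1/n)I_d)$, where $\bar x$ is the sample mean, and $K_n$ is the random walk with steps ${\cal N}(0,2I_d/n)$. For $d\le2$ we have $n^*=1$, and $\hat p$ is admissible at every $n$, in agreement with Brown et al.\ (2008).

Mourtada and Ga\"iffas (2022) showed that $\hat p$ remains minimax for the excess risk when the model is wrong. For $d\ge3$, Theorem 1 says that it is nevertheless beaten under every true distribution. In this model one can write down such a predictor directly. Put
\[
g(v)=1+(1+|v|^2)^{-(d-2)/2},\qquad v(x^n)=\frac{2}{n(n+1)}\sum_{i=1}^n i\,x_i .
\]
Then
\[
v(x_2,\dots,x_n,y)-v(x^n)=\frac{2(y-\bar x)}{n+1},
\]
which has the law ${\cal N}(0,4I_d/(n(n+1)))$ under $\hat p(y|x^n)$. Let $\tilde g$ be the convolution of $g$ with this law. Since $g$ is bounded and $\Delta g<0$, we have $\tilde g<g$. Therefore
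\[
p^*(y|x^n)=\hat p(y|x^n)\,\frac{g(v(x_2,\dots,x_n,y))}{\tilde g(v(x^n))}
\]
is a probability density, and for every $q$,
\[
\EE[G(\hat p)-G(p^*)]>\EE\log g(v(X_2,\dots,X_{n+1}))-\EE\log g(v(X_1,\dots,X_n))=0 .
\]

\subsection{Heavy Tailed Location Model}

Let $p(x|w)=f(x-w)$ on $\RR$, where $f(x)\propto(1+x^2)^{-(1+\alpha)/2}$ and $0<\alpha<1$. Let $\varphi$ be the Lebesgue measure, so that $n_0=1$. We show that eq.(\ref{eq:allmoments}) holds and that
\[
n^*=\lceil1+1/\alpha\rceil .
\]
Thus a one dimensional model can show the Stein phenomenon for small samples and lose it for large ones. Below, $c$ and $C$ are positive constants depending on $n$ and $\alpha$.

The chain $K_n$ is a symmetric random walk whose step $\xi=w'-w$ has the density
\[
\kappa(t)=\int\frac{\prod_if(x_i)\prod_if(x_i-t)}{Z(x^n)}\,dx^n .
\]
By the Chung--Fuchs criterion, it is recurrent if and only if $\int_{-1}^1ds/(1-\EE\cos s\xi)=\infty$. For walks with a step density, this classical recurrence agrees with our definition (Revuz, 1984, Chapter 3).

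Let $T(x^n)$ be a translation equivariant statistic. Given the residuals $x_i-T$, the variables $T-w$ and $T-w'$ have the same conditional law. Hence
\begin{equation}\label{eq:tail}
\Pr(|\xi|>2\rho)\le2\Pr(|T|>\rho\mid w=0).
\end{equation}
The choice $T=x_1$ shows that $\xi$ has a polynomially decreasing tail. Moreover $\log(f(y-w)/f(y-w'))\le C\log(2+|w-w'|)$. By convexity, $\ell_n\le C\int\log(2+|w-w'|)\varphi(dw'|x^n)$, which gives eq.(\ref{eq:allmoments}).

Suppose that $n\ge2$ and $(n-1)\alpha<1$. For $t\ge2$, restrict the integral defining $\kappa(t)$ to
\[
x_1\in[0,1],\qquad x_2\in[t,t+1],\qquad x_i\in[2it,(2i+1)t]\quad(i\ge3).
\]
This region has volume $t^{n-2}$, and on it each product in the numerator is at least $ct^{-(1+\alpha)(n-1)}$. Every $w$ is at distance at least $t/4$ from all but one of the $x_i$, so $Z(x^n)\le Ct^{-(1+\alpha)(n-1)}$. It follows that $\kappa(t)\ge ct^{-1-(n-1)\alpha}$, and $1-\EE\cos s\xi\ge c|s|^{(n-1)\alpha}$ for small $s$. Thus $K_n$ is transient. By Theorem 2, $K_1$ is transient as well.

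Suppose that $(n-1)\alpha\ge1$, so that $n\ge3$. Let $w=0$ and $\rho\ge1$. Let $T$ be the left point of the closest pair of samples, and let $t$ be the gap of this pair. If $t>\rho/2$, then at most one sample lies in $[-\rho/4,\rho/4]$, an event of probability at most $C\rho^{-(n-1)\alpha}\le C/\rho$. If $t\le\rho/2$ and $|T|>\rho$, then $|T+t|\ge\rho/2$, and at least $n-3$ of the other samples lie outside $(-t/2,t/2)$. This event has probability at most
\[
C\rho^{-\alpha}\rho^{-1-\alpha}\int_0^{\rho/2}(1+t)^{-(n-3)\alpha}dt\le C/\rho,
\]
because $(n-3)\alpha\ge1-2\alpha$. By eq.(\ref{eq:tail}), $1-\EE\cos s\xi\le\EE\min(2,s^2\xi^2)\le C|s|$. Thus $K_n$ is recurrent.

\subsection{Two Point Distributions}\label{section:two}

Let $n=1$, $W=\{1,2,\dots\}$, and $\XX=\{0,1,\dots\}$. Under the parameter $w$, a sample equals $w$ with probability $\delta_w$ and $w-1$ otherwise. Two choices of $\delta_w$ and $\varphi$ mark the limits of the theorems. We use the criterion of Lemma 2 and the formula eq.(\ref{eq:eatonform}) below.

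\vskip3mm\noindent
(1) {\it The exception at $n^*$ occurs.} Put $t_1=100$, $t_{k+1}=\exp(2t_k)$, $\delta_k=\exp(-t_k^2)$, and $\varphi(\{k\})=1/\delta_k$. Then $J_1(\{(k,k)\})=1$. The functions $\psi(w)=(1-w/L)_+$ and $v(x)=\psi(x+1)$ satisfy $\int(\psi-v)^2dJ_1\le1/L$. Hence $K_1$ is recurrent.

Given $x=k\ge1$, the posterior probability of $w=k$ is $\delta_{k+1}$. Therefore $\ell_1(k,k-1)\le1$ and $\ell_1(k,k)\le\log(1/\delta_{k+1})=\exp(4t_k)$. The second case has probability $\exp(-t_k^2)$ under $w=k$, so each moment of the loss is bounded in $k$. For $n\ge2$, the parameter is known unless all samples coincide. If they all equal $k-1$, the loss at $w=k$ is bounded by a constant depending on $n$. If they all equal $k$, it is at most $1+nt_k^2+\exp(4t_k)$. Hence eq.(\ref{eq:allmoments}) holds.

Put $s_k=\delta_{k+1}\exp(t_k)\le1/2$. Let $p^*=\hat p$ when $x=0$, and let
\[
p^*(y|k)=(1-s_k)\hat p(y|k)+s_k1\{y=k-1\}\qquad(k\ge1).
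\]
Since $\hat p(k-1|k)\le\delta_{k+1}$, we have $\log r(k,k-1)\ge t_k$. Also $\log r(k,y)\ge-2s_k$ for all $y$, and $s_{k-1}=\delta_k\sqrt{t_k}$ for $k\ge2$. Consequently, for every $k$,
\[
R_1(k,\hat p)-R_1(k,p^*)\ge\delta_k\bigl(t_k/2-1-2\sqrt{t_k}\bigr)>0 .
\]

\vskip3mm\noindent
(2) {\it The converse fails for bounded estimands.} Choose $\varphi$ and $\delta_k$ so that $J_1(\{(k,k)\})=8^k$ and $J_1(\{(k+1,k)\})=2^k$. Every $\psi\in L^2(\varphi)$ tends to zero. Telescoping and the Cauchy--Schwarz inequality give, for every $v$,
\[
\psi(1)^2\le\sum_{k\ge1}(8^{-k}+2^{-k})\int(\psi-v)^2dJ_1 .
\]
Hence $K_1$ is transient.

Now estimate a function $\theta(w)$ with $|\theta|\le1$ under the squared error. Restricting $\varphi$ to $\{w\le L\}$ changes the posterior mean only at $x=L$ among the possible observations, and there by at most $2\cdot4^{-L}$. Under the restricted prior, the original posterior mean therefore exceeds the minimal integrated risk by at most $8^L\cdot4\cdot16^{-L}$, which tends to zero. By the method of Blyth (1951), it is admissible. Thus all these estimators are admissible, whereas $\hat p$ is not.

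\section{Basic Lemmas}

The first lemma is the identity of Watanabe (2015, Lemma 1). There $h$ is the posterior mean of a ratio of two priors. We observe that only the symmetry of $h$ is needed.

\begin{Lemma}
Let $h>0$ be a symmetric measurable function on $\XX^N$ with $\log h$ bounded, and put
\[
p_h(y|x^n)=\frac{h(x^n,y)\,\hat p(y|x^n)}{\int h(x^n,y')\,\hat p(y'|x^n)\,dy'} .
\]
Then, for every $z\in\XX^N$,
\begin{equation}\label{eq:key}
\CV(p_h)-\CV(\hat p)=\frac1N\sum_{j=1}^N\{\log P_jh(z)-\log h(z)\}\le\log\frac{Ph(z)}{h(z)} .
\end{equation}
\end{Lemma}
\noindent(Proof of Lemma 1)
By the symmetry of $h$, the ratio function satisfies $r(z_{-j},z_j)=h(z)/P_jh(z)$. This gives the equality. The inequality is the concavity of the logarithm. (Q.E.D.)

\vskip3mm
The second lemma is standard in the theory of Dirichlet forms; see Eaton (1992) and Fukushima et al.\ (2011). We give the proof because we need inequalities which hold at every point.

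\begin{Lemma}
Let $Q$ be reversible with respect to a $\sigma$-finite measure $\mu$, and put ${\cal E}_Q(f)=\int f(f-Qf)d\mu$ for $f\in L^2(\mu)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $Q$ is recurrent.
\item[(ii)] There are $f_k\in L^2(\mu)$ with $0\le f_k\le1$ such that $f_k\to1$ almost everywhere and ${\cal E}_Q(f_k)\to0$.
\item[(iii)] If $h$ is measurable, $0\le h\le1$, and $Qh\le h$ everywhere, then $Qh=h$ almost everywhere.
\end{enumerate}
\end{Lemma}
\noindent(Proof of Lemma 2)
For a measurable set $A$, let $\tau_A\ge0$ be the first time in $A$, and let $h_A(s)$ be the probability that $\tau_A<\infty$ when the chain starts at $s$. Outside $A$ we have $Qh_A=h_A$. On $A$ we have $h_A=1$, and $Qh_A$ is the return probability. Thus (iii) implies (i).

Assume (i). Let $\mu(A)<\infty$ and $0<\beta<1$, and let $f(s)$ be the expectation of $\beta^{\tau_A}$ from $s$. Since $f\le\sum_{t\ge0}\beta^tQ^t1_A$ and $\mu$ is invariant, $f$ is integrable, hence square integrable. We have $f=1$ on $A$ and $f=\beta Qf$ outside $A$. Therefore
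\[
{\cal E}_Q(f)\le\int f(f-\beta Qf)d\mu=\int_A(1-\beta Qf)d\mu .
\]
As $\beta\uparrow1$, the right side tends to $\int_A(1-Qh_A)d\mu=0$. Letting $A$ increase to the whole space gives (ii).

Assume (ii), let $h$ be as in (iii), and put $g=1+h$. We integrate
\[
2f_k(s)f_k(s')\le f_k(s)^2\frac{g(s')}{g(s)}+f_k(s')^2\frac{g(s)}{g(s')}
\]
against the symmetric measure $\mu(ds)Q(s,ds')$. This yields ${\cal E}_Q(f_k)\ge\int f_k^2(h-Qh)/g\,d\mu$, and Fatou's lemma gives (iii). (Q.E.D.)

\vskip3mm\noindent
{\bf Definition.} We write ${\cal E}_n$ for the form of $K_n$ and ${\cal D}$ for the form of $P$. The norm of $L^2(J_N)$ is denoted by $\|\cdot\|$. For $\psi\in L^2(\varphi)$, the posterior mean $u(x^n)=\int\psi(w)\varphi(dw|x^n)$ is the orthogonal projection of $\psi$ onto the functions of $x^n$. In the same way, $P_j$ is the orthogonal projection of $L^2(M_N)$ onto the functions of $z_{-j}$. Hence
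\begin{align}
{\cal E}_n(\psi)&=\int(\psi-u)^2dJ_n=\min_{v\in L^2(M_n)}\int(\psi(w)-v(x^n))^2dJ_n,\label{eq:eatonform}\\
{\cal D}(f)&=\frac1N\sum_{j=1}^N\|f-P_jf\|^2.\label{eq:looform}
\end{align}

\begin{Lemma}
(i) Let $\psi\in L^2(\varphi)$ be bounded, and put $f(z)=\int\psi(w)\varphi(dw|z)$. Then $f\in L^2(M_N)$ and
\[
{\cal D}(f)\le{\cal E}_n(\psi).
\]
(ii) Let $f\in L^2(M_N)$ be bounded, and put $\psi(w)=\EE_w[f(X^N)]$. Then $\psi\in L^2(\varphi)$ and
\[
{\cal E}_n(\psi)\le(1+\sqrt N)^2\,{\cal D}(f).
\]
\end{Lemma}
\noindent(Proof of Lemma 3)
In both parts, square integrability follows from Jensen's inequality.

(i) The functions $f$ and $P_jf$ are the projections of $\psi$ onto the functions of $z$ and of $z_{-j}$, respectively. Hence
\[
\|f-P_jf\|^2+\|\psi-f\|^2=\|\psi-P_jf\|^2={\cal E}_n(\psi).
\]

(ii) We use the Efron--Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $f$ is a square integrable function of independent variables, and $g_j$ does not depend on the $j$th variable, then the variance of $f$ is at most $\sum_j\EE[(f-g_j)^2]$. For fixed $w$ the samples are independent, and $P_jf$ does not depend on $z_j$. Thus
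\[
\EE_w[(f-\psi(w))^2]\le\sum_{j=1}^N\EE_w[(f-P_jf)^2].
\]
Integration over $\varphi$ gives $\|f-\psi\|^2\le N{\cal D}(f)$. By eq.(\ref{eq:looform}), there is $j$ with $\|f-P_jf\|^2\le{\cal D}(f)$. Since $P_jf$ is a function of $n$ samples, eq.(\ref{eq:eatonform}) gives
\[
{\cal E}_n(\psi)^{1/2}\le\|\psi-P_jf\|\le(\sqrt N+1){\cal D}(f)^{1/2}.
\]
(Q.E.D.)

\vskip3mm\noindent
{\bf Definition.} For $b,c\ge0$, we put
\[
\Phi(c,b)=c\log(c/b)-c+b\ge0,
\]
with $\Phi(0,b)=b$, and $\Phi(c,0)=\infty$ for $c>0$. We write $\log^+r=\max(\log r,0)$ and use the convention $0\log0=0$.

Two elementary inequalities are needed. The bound $\log t\le2(\sqrt t-1)$ at $t=br/c$ gives
\begin{equation}\label{eq:elem1}
c\log r+(\sqrt{br}-\sqrt c)^2\le b(r-1)+\Phi(c,b)\qquad(b,c,r\ge0),
\end{equation}
where the cases with $bcr=0$ are checked directly. The bound $\Phi(c,b)\le(c-b)^2/b$ gives
\begin{equation}\label{eq:elem2}
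\Phi(t^2,v^2)\le9(t-v)^2\qquad(0\le t\le2v).
\end{equation}
The last lemma adapts Blyth's method to the log loss.

\begin{Lemma}
Assume Conditions (1) and (2), and let $R_n(w,p^*)\le R_n(w,\hat p)$ for all $w$. Then $r=1$ $M_N$-almost everywhere in each of the following cases.
\begin{enumerate}
\item[(i)] There are $J_n$-integrable functions $a_k(w)\ge c_k(w,x^n)\ge0$ and $b_k(x^n)\ge0$ such that $b_k,c_k\to1$ almost everywhere and
\[
\eta_k=\int\{\Phi(c_k,b_k)+(a_k-c_k)\log^+r\}\,dJ_N\to0 .
\]
\item[(ii)] There are $\psi_k\in L^2(\varphi)$ and $v_k\in L^2(M_n)$, with values in $[0,1]$ and tending to one almost everywhere, such that
\[
\int\{(\psi_k-v_k)^2+(\psi_k-v_k)_+^2\log^+r\}\,dJ_N\to0 .
\]
\end{enumerate}
\end{Lemma}
\noindent(Proof of Lemma 4)
(i) By eq.(\ref{eq:elem1}),
\[
a_k\log r+(\sqrt{b_kr}-\sqrt{c_k})^2\le b_k(r-1)+\Phi(c_k,b_k)+(a_k-c_k)\log^+r .
\]
We have $\int r(x^n,y)\hat p(y|x^n)dy\le1$. By eq.(\ref{eq:disint}), $b_k(r-1)$ is therefore integrable and its integral is at most zero. For large $k$ the right side is integrable, and so is the positive part of $a_k\log r$. By Fubini's theorem,
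\[
\int a_k\log r\,dJ_N=\int a_k(w)\{R_n(w,\hat p)-R_n(w,p^*)\}\varphi(dw)\ge0 .
\]
Hence $\int(\sqrt{b_kr}-\sqrt{c_k})^2dJ_N\le\eta_k$. Fatou's lemma gives $\int(\sqrt r-1)^2dM_N=0$.

(ii) Put $t_k=\min(\psi_k,2v_k)$, $a_k=\psi_k^2$, $b_k=v_k^2$, and $c_k=t_k^2$. Since $|t_k-v_k|\le|\psi_k-v_k|$, eq.(\ref{eq:elem2}) gives $\Phi(c_k,b_k)\le9(\psi_k-v_k)^2$. The difference $a_k-c_k$ vanishes unless $\psi_k>2v_k$, in which case $\psi_k\le2(\psi_k-v_k)$. Hence $a_k-c_k\le4(\psi_k-v_k)_+^2$, and (i) applies. (Q.E.D.)

\section{Proofs of Theorems}

The proof of Theorem 1 is divided into three parts: the equivalence of the two chains, the transient case, and the recurrent case.

\subsection{Proof of Theorem 1, Two Chains}

Let $K_n$ be recurrent, and take $\psi_k$ as in Lemma 2 (ii). Their posterior means $f_k(z)$ have values in $[0,1]$. By bounded convergence, they tend to one $M_N$-almost everywhere. Lemma 3 (i) gives ${\cal D}(f_k)\to0$, so $P$ is recurrent.

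Conversely, let $P$ be recurrent, and take $f_k$ as in Lemma 2 (ii). An $M_N$-null set has probability zero under $\varphi$-almost every $w$. Hence $\psi_k(w)=\EE_w[f_k]$ tends to one $\varphi$-almost everywhere. Lemma 3 (ii) gives ${\cal E}_n(\psi_k)\to0$, so $K_n$ is recurrent. Thus (a) and (b) are equivalent. (Q.E.D.)

\subsection{Proof of Theorem 1, Transient Case}

Let $P$ be transient. By Lemma 2, there is $h_0$ with $0\le h_0\le1$ and $Ph_0\le h_0$ everywhere, such that $B=\{Ph_0<h_0\}$ has positive $M_N$-measure. The kernel $P$ commutes with permutations of the coordinates. Averaging $h_0$ over all permutations therefore preserves these properties, and we may assume that $h_0$ is symmetric. Put
\[
h=1+\varepsilon\sum_{t\ge0}2^{-t-1}P^th_0 .
\]
Then $h$ is symmetric, $1\le h\le1+\varepsilon$, and
\begin{equation}\label{eq:super}
h-Ph=\varepsilon\sum_{t\ge0}2^{-t-1}P^t(h_0-Ph_0)\ge0,
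\end{equation}
with strict inequality on $B$.

Let $p^*=p_h$. Its ratio function satisfies $|\log r|\le\varepsilon$. Lemma 1 gives eq.(\ref{eq:path}), strictly on $B$, and eq.(\ref{eq:unbiased}) gives eq.(\ref{eq:free}). Since $M_N(B)>0$, the parameters under which $B$ has positive probability form a set of positive $\varphi$-measure. At these parameters the risk of $p^*$ is strictly smaller than the finite risk of $\hat p$. Hence $p^*$ improves $\hat p$, and both (c) and (d) fail.

If $p(x|w)>0$ everywhere, then $\hat p>0$ everywhere. With positive probability the chain updates the coordinates $1,\dots,N$ in this order, so $P^N(z,B)>0$ for every $z$. Then eq.(\ref{eq:super}) is strict everywhere, and so are eq.(\ref{eq:path}) and eq.(\ref{eq:free}). (Q.E.D.)

\subsection{Proof of Theorem 1, Recurrent Case}\label{section:rec}

Let $K_n$ be recurrent. Take $\psi_k$ as in Lemma 2 (ii), and let $u_k(x^n)$ be their posterior means. Then $0\le u_k\le1$, $u_k\in L^2(M_n)$, $u_k\to1$ almost everywhere, and
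\[
\int(\psi_k-u_k)^2dJ_n={\cal E}_n(\psi_k)\to0 .
\]
If $r$ is bounded, Lemma 4 (ii) applies with $v_k=u_k$. This proves (d).

To prove (c), write $r_j=r(z_{-j},z_j)$ and suppose that $\sum_j\log r_j\ge0$ almost everywhere. Put $u_{kj}=u_k(z_{-j})$ and $t_k=\min_ju_{kj}$. By eq.(\ref{eq:elem1}) and eq.(\ref{eq:elem2}),
\[
t_k^2\log r_j+(u_{kj}\sqrt{r_j}-t_k)^2\le u_{kj}^2(r_j-1)+9(u_{kj}-t_k)^2 .
\]
We sum over $j$ and integrate. The logarithmic terms have a nonnegative sum, because $t_k$ does not depend on $j$. By eq.(\ref{eq:disint}), $\int u_{kj}^2(r_j-1)dM_N\le0$. Moreover $0\le u_{kj}-t_k\le2\max_i|u_{ki}-\psi_k|$, so that $\|u_{kj}-t_k\|^2\le4N{\cal E}_n(\psi_k)$. Therefore
\[
\sum_{j=1}^N\int(u_{kj}\sqrt{r_j}-t_k)^2dM_N\le36N^2{\cal E}_n(\psi_k)\to0 .
\]
Fatou's lemma gives $r_j=1$ almost everywhere. This completes Theorem 1. (Q.E.D.)

\subsection{Proof of Theorem 2}

By eq.(\ref{eq:eatonform}), ${\cal E}_m\le{\cal E}_n$ for $m\ge n$. The first assertion follows from Lemma 2.

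Let $m>n$. Condition (2) at $m$ follows from eq.(\ref{eq:moment}). Let $p^*$ be a predictor from $m$ samples whose risk is nowhere larger than that of $\hat p$. Take $\psi_k$ and $u_k$ as in Section \ref{section:rec}. Let $S_1,\dots,S_m$ be the cyclic intervals of length $n$ in $\{1,\dots,m\}$, so that each index belongs to exactly $n$ of them. Put
\[
v_k(x^m)=\max_iu_k(x_{S_i}),\qquad F_{ki}=(\psi_k(w)-u_k(x_{S_i}))^2 .
\]
Then $v_k\in L^2(M_m)$, $v_k\to1$ almost everywhere, and
\[
(\psi_k-v_k)^2\le\sum_iF_{ki},\qquad(\psi_k-v_k)_+^2\le\min_iF_{ki}.
\]
The first bound gives $\int(\psi_k-v_k)^2dJ_m\le m{\cal E}_n(\psi_k)\to0$.

We combine the second bound with the inequality of Finner (1992). It states that, if $F_i\ge0$ are functions of independent variables and each variable enters at most $n$ of them, then $\EE\prod_iF_i^{1/n}\le\prod_i(\EE F_i)^{1/n}$. For fixed $w$ we obtain
\begin{equation}\label{eq:finner}
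\EE_w\bigl[(\psi_k-v_k)_+^{2m/n}\bigr]\le\EE_w\prod_{i=1}^mF_{ki}^{1/n}\le(\EE_wF_{k1})^{m/n}.
\end{equation}
On the other hand, $\log^+r\le\log(1+r)$, and Jensen's inequality gives
\[
\int p(y|w)\log^+r\,dy\le\ell_m+\int p(y|w)\log\frac{\hat p(y|x^m)+p^*(y|x^m)}{p(y|w)}\,dy\le\ell_m+\log2
\]
whenever $\ell_m=\ell_m(w,x^m)$ is finite. The factor $(\psi_k-v_k)_+^2$ does not depend on $y$. We apply H\"older's inequality under $\EE_w$ with the exponents $m/n$ and $m/(m-n)$. By eq.(\ref{eq:moment}) and eq.(\ref{eq:finner}), there is a constant $C$ such that
\[
\int(\psi_k-v_k)_+^2\log^+r\,dJ_{m+1}\le C\int\EE_w[F_{k1}]\,\varphi(dw)=C{\cal E}_n(\psi_k)\to0 .
\]
Lemma 4 (ii), at the sample size $m$, gives $r=1$ almost everywhere. (Q.E.D.)

\subsection{Proof of Theorem 3}

A left translation multiplies a right Haar measure by a constant. Hence, for $g\in W$, $Z(gx^n)$ is $Z(x^n)$ times a positive factor which does not depend on $x^n$. The set on which $Z$ is zero or infinite is thus invariant. It has probability zero under almost every $w$, and by invariance under every $w$. Outside this set the posterior is equivariant. It follows that $K_n$ is the random walk $w\mapsto w\xi$, where $\xi$ has the law $\nu=K_n(e,\cdot)$. This law is absolutely continuous with respect to $\varphi$.

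The same argument with $N$ samples shows that the law of $X^N$ under each $w$ is absolutely continuous with respect to $M_N$. Hence the conclusion of Lemma 4 gives ordinary admissibility.

\vskip3mm\noindent
(i) We use the classification of recurrent connected Lie groups (Baldi, 1981). If such a group does not have at most quadratic growth, and the support of a step law generates a dense subgroup, then the random walk almost surely visits each compact set only finitely often.

The closed subgroup generated by the support of $\nu$ has positive Haar measure. It is therefore open, and it equals $W$ by connectedness. Hence the classification applies. Let $A$ be a compact set of positive measure. If $K_n$ were recurrent, the walk started at almost any point of $A$ would return to $A$ infinitely often, because it almost surely avoids any given null set after the first step. This is a contradiction. Thus $K_n$ is transient, and Theorem 1 applies.

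\vskip3mm\noindent
(ii) For $0<\varepsilon\le1$, put $L=\exp(1/\varepsilon^2)$ and
\[
A(t)=(1+t)^{-\varepsilon}\exp(-t/L),\qquad B(t)=-\frac{A'(t)}{A(t)}=\frac{\varepsilon}{1+t}+\frac1L .
\]
Let $a(w)=A(|w|)$, and let $b(x^n)$ be its posterior mean. Both are integrable by the growth condition, and both tend to one as $\varepsilon\to0$. By Lemma 4 (i) with $c=a$, it suffices to show that $\int\Phi(a,b)dJ_n\to0$.

The function $\Phi$ is convex in its second argument, and $\Phi(a,a')\le\Phi(a,a')+\Phi(a',a)=(a-a')\log(a/a')$. Hence
\begin{equation}\label{eq:groupenergy}
\int\Phi(a,b)dJ_n\le\iint(a(w)-a(w\xi))\log\frac{a(w)}{a(w\xi)}\,\varphi(dw)\,\nu(d\xi).
\end{equation}
Fix $\xi$, and let $\gamma_s$ be a shortest path of unit speed from $e$ to $\xi$. By left invariance of the metric, $s\mapsto|w\gamma_s|$ is Lipschitz with constant one. The integrand of eq.(\ref{eq:groupenergy}) is therefore at most
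\[
\int_0^{|\xi|}\!\!\int_0^{|\xi|}(AB)(|w\gamma_s|)\,B(|w\gamma_t|)\,ds\,dt .
\]
Both $AB$ and $B$ are decreasing. Thus, as sets of $w$, the superlevel sets of the two factors are right translates of balls centered at $e$, possibly of infinite radius. By right invariance of $\varphi$, the intersection of two such sets has measure at most that of the smaller ball. Integrating over the two levels, we obtain
\[
\int(AB)(|w\gamma_s|)B(|w\gamma_t|)\,\varphi(dw)\le\int A(|w|)B(|w|)^2\varphi(dw)=:I_\varepsilon .
\]
We split $W$ into the shells $2^j\le1+|w|<2^{j+1}$, each of measure at most $C4^j$. With constants independent of $\varepsilon$,
\[
I_\varepsilon\le C\varepsilon^2\sum_{j\ge0}2^{-j\varepsilon}+\frac{C}{L^2}\sum_{j\ge0}2^{j(2-\varepsilon)}\exp(-2^j/L)\le C'(\varepsilon+L^{-\varepsilon}).
\]
Since $L^{-\varepsilon}=\exp(-1/\varepsilon)$, we have $I_\varepsilon\to0$. The right side of eq.(\ref{eq:groupenergy}) is at most $I_\varepsilon\int|\xi|^2\nu(d\xi)$, and the last integral is finite by assumption. (Q.E.D.)

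\section{Discussions}

\subsection{Relation to Predictive Prior Design}

If $h$ is the posterior mean of a prior ratio, then $p_h$ is the Bayes predictor of the new prior. In regular models, Watanabe (2015) expanded the middle term of eq.(\ref{eq:key}) for such $h$ into a second order differential expression in the log prior ratio. Its coefficients depend on the true distribution, so its sign can change when the model is wrong.

In Theorem 1, $h$ ranges over all symmetric functions of the data. This larger class contains the symmetrized hitting probabilities of the leave-one-out chain, which is why an inequality for every data set can be obtained. The predictor $p_h$ is a variant of Doob's $h$-transform. It need not be a Bayes predictor of the original model, and we do not claim that it is admissible.

\subsection{Comparison of Priors and of Losses}

If $\varphi'\le C\varphi$, then the form in eq.(\ref{eq:eatonform}) for $\varphi'$ is at most $C$ times that for $\varphi$. Hence transience for $\varphi'$ implies transience for $\varphi$. By Theorem 1, if one prior can be improved by a bounded change of density, then so can every larger prior which satisfies Conditions (1) and (2).

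Eaton's theorem says that, if $K_n$ is recurrent, the posterior mean of every bounded function of $w$ is almost admissible under the squared error. By Theorem 1, admissibility in the single problem of log loss prediction thus implies admissibility in all these estimation problems. The second example of Section \ref{section:two} shows that the reverse implication is false.

\subsection{Scope of the Results}

Theorem 1 gives no lower bound on the size of the improvement, and the function $h$ may be hard to compute. The improvement concerns the average generalization loss, not the random loss of a given training set. The i.i.d.\ structure of the model enters through the symmetry in Lemma 1 and through the inequalities of Efron--Stein and Finner. Hence time series and regression with a fixed design are not covered.

\section{Conclusion}

We related the admissibility of a Bayes predictive distribution to the Markov chain which leaves out one sample and predicts it again. This chain is recurrent exactly when Eaton's chain is. Transience yields a predictor which is no worse under any true distribution, and recurrence yields admissibility after one more sample under a moment condition. For connected Lie groups, the dividing line is quadratic volume growth. A corresponding theory for dependent samples remains to be developed.

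\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baldi, P. (1981). Caract\'erisation des groupes de Lie connexes r\'ecurrents. {\it Ann. Inst. H. Poincar\'e B}, 17, 281--308.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. {\it Ann. Math. Statist.}, 22, 22--42.

Boisbunon, A. and Maruyama, Y. (2014). Inadmissibility of the best equivariant predictive density in the unknown variance case. {\it Biometrika}, 101, 733--740.

Bolik, J. and Hofmann, T. (2024). Optimality of right-invariant priors. arXiv:2412.12054.

Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.

Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. {\it Ann. Math. Statist.}, 37, 1087--1136.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\it Ann. Math. Statist.}, 42, 855--903.

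Brown, L. D., George, E. I. and Xu, X. (2008). Admissible predictive density estimation. {\it Ann. Statist.}, 36, 1156--1170.

Eaton, M. L. (1992). A statistical diptych: admissible inferences--recurrence of symmetric Markov chains. {\it Ann. Statist.}, 20, 1147--1179.

Eaton, M. L. (2004). Evaluating improper priors and the recurrence of symmetric Markov chains: an overview. {\it IMS Lecture Notes Monogr. Ser.}, 45, 5--20.

Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. {\it Ann. Probab.}, 20, 1893--1901.

Fukushima, M., Oshima, Y. and Takeda, M. (2011). {\it Dirichlet Forms and Symmetric Markov Processes}, 2nd ed. De Gruyter.

George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback--Leibler loss. {\it Ann. Statist.}, 34, 78--91.

Hobert, J. P. and Robert, C. P. (1999). Eaton's Markov chain, its conjugate partner and ${\cal P}$-admissibility. {\it Ann. Statist.}, 27, 361--373.

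Johnstone, I. (1984). Admissibility, difference equations and recurrence in estimating a Poisson mean. {\it Ann. Statist.}, 12, 1173--1198.

Kato, K. (2009). Improved prediction for a multivariate normal distribution with unknown mean and variance. {\it Ann. Inst. Statist. Math.}, 61, 531--542.

Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. {\it Biometrika}, 88, 859--864.

Komaki, F. (2004). Simultaneous prediction of independent Poisson observables. {\it Ann. Statist.}, 32, 1744--1769.

Komaki, F. (2006). Shrinkage priors for Bayesian prediction. {\it Ann. Statist.}, 34, 808--819.

Liang, F. and Barron, A. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. {\it IEEE Trans. Inform. Theory}, 50, 2708--2726.

Mourtada, J. and Ga\"iffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. {\it J. Mach. Learn. Res.}, 23. arXiv:1912.10784.

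Revuz, D. (1984). {\it Markov Chains}, 2nd ed. North-Holland.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. {\it Proc. Third Berkeley Symp.}, 1, 197--206.

Takanashi, K. and McAlinn, K. (2023). Inadmissibility and transience. arXiv:2310.17891.

Takanashi, K. and McAlinn, K. (2026). An entropy-energy identity for predictive Kullback--Leibler regret in infinitely divisible location models. arXiv:2605.27253.

Watanabe, S. (2015). Bayesian cross validation and WAIC for predictive prior design in regular asymptotic theory. arXiv:1503.07970.

}
\end{document}
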